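# Time Average Replicator, Selection of Best-Reply Solutions, and Permanence

Claude

*Autonomous unpublished manuscript*

We couple the best-reply dynamics with the chain order of the replicator flow on the faces of the state space. For games with finitely many strategies and Lipschitz payoffs, the joint limit set of an interior replicator orbit and its time average is internally chain transitive under the coupled dynamics. This sharpens a theorem of Hofbauer, Sorin, and Viossat, strictly so on an open set of $4\times4$ games. The new condition characterizes the limit sets of time averages in a wider class of processes: those that are asymptotically replicator orbits and asymptotically best replies to their own average. We also disprove, for every number of strategies $n\ge4$, the conjecture of the same authors on permanence.

*Key words:* replicator dynamics; best-reply dynamics; chain order; internally chain transitive set; Shapley polygon; permanence

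*MSC subject classification:* Primary: 91A22

## 1. Presentation.

Consider a symmetric two-person game with payoff matrix $A$, played in one population whose state lies in the simplex $\Delta$. The *replicator dynamics* of Taylor and Jonker [15] is

$$\dot x^k_t=x^k_t\big((Ax_t)^k-x_tAx_t\big)\qquad\text{(RD)},$$

and the *best-reply dynamics* of Gilboa and Matsui [10] is

$$\dot z_s\in \mathrm{BR}(z_s)-z_s\qquad\text{(BRD)}.$$

Gaunersdorfer and Hofbauer [9] found games in which the time averages $X_t=\frac1t\int_0^tx_\tau\,d\tau$ of (RD) approach the same polygons as the solutions of (BRD). Hofbauer, Sorin, and Viossat [12, Proposition 5.1] then proved a general result:

*In one-population and bimatrix games, the limit set of the time average of an interior orbit of* (RD) *is invariant and internally chain transitive* (ICT) *under* (BRD).

The same conclusion was obtained for regularized learning by Mertikopoulos and Sandholm [13], and for a class of no-regret dynamics by Viossat and Zapechelnyuk [16]. For periodic sequences of pure profiles in $N$-player games, Biggar and Papadimitriou [4] show that stability under one dynamics is equivalent to stability under the other.

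The proof in [12] uses one property of the orbit: $x_t$ is almost a best reply to $X_t$. This leaves the choice among tied best replies free. A replicator orbit does not have that freedom. While a set of strategies contains all best replies, $x_t$ stays near the corresponding face and follows the replicator flow there. It can therefore move only forward in the chain order of that face.

We add this constraint to (BRD) and call the result the *coupled dynamics*. For any number of populations and any Lipschitz payoff function, with the averages defined in §2, we prove the following.

* The joint limit set of $(X_t,x_t)$ along an interior replicator orbit is invariant and ICT under the coupled dynamics. The same holds for every process that asymptotically follows the replicator flow and is asymptotically a best reply to its own average (Theorem 5.1(a)).
* Within this wider class of processes the description is exact: the projection of every ICT set of the coupled dynamics is the limit set of a time average (Theorem 5.1(b)).
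* Every attracting set of the coupled dynamics attracts an open set of true replicator orbits (Proposition 5.2).

The first statement implies the result of [12]. It is strictly stronger on an open set of $4\times4$ games, where it excludes a periodic orbit of (BRD).

In [12, §5, item (6)] it is conjectured that, for generic $A$, (RD) is permanent exactly when the global attractor of (BRD) is the interior equilibrium. We show that this fails on an open set of $n\times n$ games for every $n\ge4$ (Theorem 6.3). These games are permanent, but (BRD) has a periodic orbit. The opposite implication holds if the convergence of (BRD) is faster than $e^{-s}$ (Proposition 6.1).

The tools have known origins. The logit representation is that of [12], and the chain order is due to Conley [6]. Describing a fast variable by invariant measures follows Artstein and Vigodner [1]. Realizing ICT sets by repeating closed chains goes back to Bowen [5] and Benaïm and Hirsch [2].

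## 2. Asymptotic replicator processes.

### 2.1. Games and averages.

Let $K$ be the disjoint union of finite strategy sets $K^1,\dots,K^N$, and let $M=\prod_i\Delta(K^i)$. A *face* of $M$ is a product of faces of these simplices. Given a Lipschitz payoff function $F:M\to\mathbb R^K$, the replicator dynamics is

$$\dot x^k=x^k\Big(F^k(x)-\sum_{l\in K^i}x^lF^l(x)\Big),\qquad k\in K^i. \tag{1}$$

Its flow $\varphi$ leaves each face invariant.

We fix a representation $F=A\circ g$, where $g:M\to\mathbb R^m$ is continuous and $A$ is linear.

* For matrix and bimatrix games, $g$ is the identity.
* For finite $N$-player games, $g(x)=x^1\otimes\dots\otimes x^N$ is the joint distribution of play.
* For arbitrary $F$, one can take $g(x)=(x,F(x))$.

The *time average* of a measurable process $x:[0,\infty)\to M$ is

$$X_t=\frac1t\int_0^tg(x_\tau)\,d\tau\in Z:=\operatorname{conv}g(M).$$

For $z\in Z$, let $\mathrm{BR}(z)$ be the face spanned by the strategies that maximize $(Az)^k$ in their own population. Then $\mathrm{BR}(z')\subset\mathrm{BR}(z)$ for $z'$ near $z$, and the graph

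$$G=\{(z,x)\in Z\times M:\ x\in\mathrm{BR}(z)\}$$

is compact. The best-reply dynamics is $\dot z\in\operatorname{conv}g(\mathrm{BR}(z))-z$. When $g$ is the identity, this is the usual (BRD).

### 2.2. Approximate orbits.

An *$\varepsilon$-orbit* is a measurable map $y$ from an interval to $M$ such that

$$|y_{t+\tau}-\varphi_\tau(y_t)|\le\varepsilon$$

whenever $0\le\tau\le1$ and both times belong to the interval.

The map $(\tau,x)\mapsto\varphi_\tau(x)$ is Lipschitz on $[0,2]\times M$. Hence, for small $\varepsilon$, each of the following operations on $\varepsilon$-orbits produces an $O(\varepsilon)$-orbit:

* moving every point by $O(\varepsilon)$;
* multiplying the speed by a factor $1+O(\varepsilon)$;
* joining orbits with jumps $O(\varepsilon)$, with at most three junctions in any unit time interval.

An *asymptotic replicator process* is a measurable $x:[0,\infty)\to M$ with two properties:

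**(P1)** for every $\varepsilon>0$, $x$ is an $\varepsilon$-orbit on some interval $[t_0,\infty)$;

**(P2)** $\operatorname{dist}((X_t,x_t),G)\to0$ as $t\to\infty$.

### 2.3. Logit rule and best replies.

The next statement is the observation on which [12] rests.

**Proposition 2.1.** *Let $t_n\to\infty$, $z_n\in Z$ and $x_n\in\operatorname{int}M$. Suppose that, for all $k,l$ in the same population,*

$$\log(x_n^k/x_n^l)=t_n\big((Az_n)^k-(Az_n)^l\big)+o(t_n). \tag{2}$$

*Then $\operatorname{dist}((z_n,x_n),G)\to0$. In particular, every interior orbit of* (1) *is an asymptotic replicator process. This remains true if the payoffs $F(x_t)$ are replaced by $F(x_t)+\varepsilon_t$, with $\varepsilon_t$ bounded, measurable, and tending to $0$.*

**Proof.** Let $(z,x)$ be an accumulation point of $(z_n,x_n)$. If $(Az)^k<(Az)^l$, then (2) gives $x^k=0$. Thus $(z,x)\in G$.

Integrating the equation for $\log(x_t^k/x_t^l)$ gives (2) for $(X_t,x_t)$, and hence (P2). Property (P1) follows from Gronwall's inequality. □

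## 3. The coupled dynamics.

### 3.1. Chain order.

For points $x,y$ of a face $Q$, write $x\preceq_Qy$ if, for every $\varepsilon>0$, some $\varepsilon$-orbit $[0,T]\to Q$, with $T\ge0$, starts within $\varepsilon$ of $x$ and ends within $\varepsilon$ of $y$.

This relation is closed and reflexive, and it is transitive by §2.2. If $Q\subset Q'$, then $x\preceq_Qy$ implies $x\preceq_{Q'}y$. The *class* of $x$ in $Q$ is the compact set

$$\{y\in Q:\ x\preceq_Qy\preceq_Qx\}.$$

### 3.2. Coupled solutions.

A *coupled solution* on an interval $I$ is a pair of maps $z:I\to Z$ and $\xi:I\to M$, with $z$ Lipschitz, satisfying three conditions.

**(C1)** $\xi_s\in\mathrm{BR}(z_s)$ for all $s$.

**(C2)** If $s<s'$ and a face $Q$ contains $\mathrm{BR}(z_\sigma)$ for all $\sigma\in[s,s']$, then $\xi_s\preceq_Q\xi_{s'}$.

**(C3)** For almost every $s$,
$$\dot z_s=\int g\,d\mu-z_s$$
for some $\varphi$-invariant probability $\mu$ carried by the class of $\xi_s$ in $\mathrm{BR}(z_s)$.

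The component $z$ solves the best-reply dynamics. The component $\xi$ records the position of the population inside the face of best replies.

As in Benaïm et al. [3], a nonempty compact set $\Lambda\subset G$ is *invariant* if each of its points lies on a coupled solution $\mathbb R\to\Lambda$. It is *ICT* if, for all $P,P'\in\Lambda$ and $\varepsilon,T>0$, there is a finite sequence of coupled solutions with values in $\Lambda$, each of duration at least $T$, such that:

* the first starts within $\varepsilon$ of $P$;
* each of the others starts within $\varepsilon$ of the end of its predecessor;
* the last ends within $\varepsilon$ of $P'$.

## 4. Time averages and coupled solutions.

### 4.1. From processes to solutions.

**Proposition 4.1.** *Let $I$ be a closed interval, and let $I_n$ be intervals that eventually contain each compact subset of $I$. Let $\lambda_n\to\infty$ and $\varepsilon_n\to0$. Let $x^n$ be an $\varepsilon_n$-orbit on $\{\lambda_ne^s:s\in I_n\}$, and put $\xi^n_s=x^n_{\lambda_ne^s}$. Suppose that $z^n:I_n\to Z$ is absolutely continuous and*

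$$\dot z^n_s=g(\xi^n_s)-z^n_s\ \text{ a.e.},\qquad \operatorname{dist}((z^n_s,\xi^n_s),G)\le\varepsilon_n\ \text{ for all }s.$$

*Then, along a subsequence, $z^n$ converges locally uniformly on $I$ to some $z$, and the graphs of $\xi^n$ over $I$ converge to a closed set $\Gamma\subset I\times M$ with nonempty sections $\Gamma_s$. For every choice of points $\xi_s\in\Gamma_s$, the pair $(z,\xi)$ is a coupled solution.*

Convergence of graphs is in the sense of Kuratowski: every point of $\Gamma$ is a limit of points of the graphs, and every accumulation point of such points belongs to $\Gamma$.

**Proof.** The subsequence exists by the Arzelà–Ascoli theorem and the sequential compactness of Kuratowski convergence. The sections are nonempty because $M$ is compact. Since $G$ is closed, $\Gamma_s\subset\mathrm{BR}(z_s)$. This gives (C1).

*Order.* Let $s<s'$ and $Q$ be as in (C2), and take $y\in\Gamma_s$, $y'\in\Gamma_{s'}$. Choose $s_n\to s$ and $s'_n\to s'$ with $\xi^n_{s_n}\to y$ and $\xi^n_{s'_n}\to y'$.

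We have
$$\sup_{\sigma\in[s_n,s_n']}\operatorname{dist}(\xi^n_\sigma,Q)\to0,$$
since otherwise $\Gamma_\sigma\not\subset Q$ for some $\sigma\in[s,s']$. Projecting this part of $x^n$ onto $Q$ gives an $o(1)$-orbit in $Q$. Therefore

$$y\preceq_Qy'\qquad\text{for all }y\in\Gamma_s,\ y'\in\Gamma_{s'}. \tag{3}$$

This gives (C2).

*Classes.* For all but countably many $s$, every point of $\Gamma_s$ is a limit of points of $\Gamma_\sigma$ as $\sigma$ decreases strictly to $s$ along some sequence. Indeed, if this fails at $s$, there are a ball $B$ from a countable base and an integer $r$ such that $\Gamma_s$ meets $B$, while $\Gamma_\sigma$ misses $B$ for $s<\sigma<s+1/r$. For given $B$ and $r$, such times are at least $1/r$ apart.

At a nonexceptional time $s$, the face $Q=\mathrm{BR}(z_s)$ contains $\mathrm{BR}(z_\sigma)$ for $\sigma$ near $s$. By (3) and the closedness of $\preceq_Q$, we get $y\preceq_Qy'$ for all $y,y'\in\Gamma_s$. Hence $\Gamma_s$ lies in a single class of $\mathrm{BR}(z_s)$.

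*Measures.* Along a further subsequence, the measures $ds\otimes\delta_{\xi^n_s}$ converge vaguely to a measure $ds\otimes\mu_s$ carried by $\Gamma$. For almost every $s$ we then have $\mu_s(\Gamma_s)=1$ and $\dot z_s=\int g\,d\mu_s-z_s$.

It remains to prove invariance. Let $h$ be continuous on $M$, let $\tau\in[0,1]$, and let $\psi$ be $C^1$ with compact support in the interior of $I$. The weight $w_n(t)=\psi(\log(t/\lambda_n))/t$ satisfies $\int|w_n|=O(1)$ and $\int|w_n'|=O(1/\lambda_n)$. Thus

$$\int w_n(t)h(\varphi_\tau(x^n_t))\,dt=\int w_n(t)h(x^n_{t+\tau})\,dt+o(1)=\int w_n(t)h(x^n_t)\,dt+o(1).$$

In the limit, $\int h\circ\varphi_\tau\,d\mu_s=\int h\,d\mu_s$ for almost every $s$. Taking rational $\tau$ and a countable dense set of functions $h$ shows that $\mu_s$ is invariant for almost every $s$. This gives (C3). □

### 4.2. From solutions to processes.

**Proposition 4.2.** *Let $(z,\xi)$ be a coupled solution on $[0,T]$, with $T>0$, and let $\varepsilon>0$. For every sufficiently large $\lambda$ there is an $\varepsilon$-orbit $x$ on $[\lambda,\lambda e^T]$ with the following property. If $\tilde z$ solves $d\tilde z_s/ds=g(x_{\lambda e^s})-\tilde z_s$ with $\tilde z_0=z_0$, then*

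$$|x_\lambda-\xi_0|,\quad |x_{\lambda e^T}-\xi_T|,\quad |\tilde z_s-z_s|,\quad \operatorname{dist}((z_s,x_{\lambda e^s}),G)$$

*are all at most $\varepsilon$, for every $s\in[0,T]$.*

**Proof.** Fix a small $\delta>0$. The constants in $O(\delta)$ below depend only on the game and on $g$.

Each $\sigma\in[0,T]$ has a neighborhood of radius at most $\delta$ on which $\mathrm{BR}(z_s)\subset\mathrm{BR}(z_\sigma)$. Partition $[0,T]$ into intervals, each contained in such a neighborhood. Consider one of them, $[a,a']$, and let $Q=\mathrm{BR}(z_\sigma)$ be the corresponding face. Then

$$\operatorname{dist}((z_s,y),G)=O(\delta)\qquad\text{for }s\in[a,a'],\ y\in Q. \tag{4}$$

Put $\beta_s=\dot z_s+z_s$ and

$$\bar\beta=\frac{\int_a^{a'}e^s\beta_s\,ds}{e^{a'}-e^a}=\frac{e^{a'}z_{a'}-e^az_a}{e^{a'}-e^a}.$$

Let $\mu$ be an invariant probability. By the theorems of Poincaré and Birkhoff, $\mu$-almost every point $y$ is recurrent and has a limiting time average
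$$g^*(y)=\lim_{t\to\infty}\frac1t\int_0^tg(\varphi_\tau(y))\,d\tau,$$
and $\int g^*d\mu=\int g\,d\mu$.

It follows from (C3) that $\bar\beta$ is within $\delta$ of a finite convex combination $\sum_{l=1}^pw_lg^*(y_l)$ with all $w_l>0$. Here each $y_l$ is recurrent and belongs to the class of $\xi_{\sigma_l}$ in $\mathrm{BR}(z_{\sigma_l})$, for some times $a<\sigma_1\le\dots\le\sigma_p<a'$. By (C2),

$$\xi_a\preceq_Qy_1\preceq_Q\dots\preceq_Qy_p\preceq_Q\xi_{a'}.$$

Fix a $\delta$-orbit in $Q$ for each of these $p+1$ relations. For each $l$, also fix $P_l\ge2$ such that $\varphi_{P_l}(y_l)$ is within $\delta$ of $y_l$ and the average of $g$ over this orbit segment is within $\delta$ of $g^*(y_l)$.

Let $D=\lambda(e^{a'}-e^a)$. Follow the connecting orbits in order, and on arrival at $y_l$ repeat its orbit segment $\lfloor w_lD/P_l\rfloor$ times. The total duration differs from $D$ by an amount that is bounded as $\lambda\to\infty$. A change of speed by a factor tending to $1$ makes it exactly $D$.

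For large $\lambda$, we obtain an $O(\delta)$-orbit in $Q$ on $[\lambda e^a,\lambda e^{a'}]$. Its endpoints are within $\delta$ of $\xi_a$ and $\xi_{a'}$, and its average of $g$ is $\bar\beta+O(\delta)$.

Join these orbits over the partition. Summing the increments of $e^s(\tilde z_s-z_s)$ gives $|\tilde z_s-z_s|=O(\delta)$ at the partition points. The same bound holds between them, since the mesh is $O(\delta)$. Together with (4), this proves the result for $\delta$ small enough. □

## 5. Consequences for games.

The main result holds for every game of §2.1.

**Theorem 5.1.**

(a) *For every asymptotic replicator process, and in particular for every interior replicator orbit, the limit set of $(X_t,x_t)$ is invariant and ICT under the coupled dynamics.*

(b) *A set $L\subset Z$ is the limit set of the time average of an asymptotic replicator process if and only if it is the projection on $Z$ of an ICT set of the coupled dynamics.*

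**Proof.** (a) Let $\Lambda$ be the limit set. It is contained in $G$ by (P2). For any $t_n\to\infty$, Proposition 4.1 applies with

$$I=\mathbb R,\qquad I_n=[-\tfrac12\log t_n,\infty),\qquad \lambda_n=t_n,\qquad z^n_s=X_{t_ne^s},\qquad x^n=x.$$

Every resulting coupled solution takes its values in $\Lambda$. If $(X_{t_n},x_{t_n})\to P$, the solution can be chosen to equal $P$ at time $0$. Hence $\Lambda$ is invariant.

Fix $\varepsilon,T>0$. We claim that for all large $t$ and all $T'\in[T,2T]$ there is a coupled solution in $\Lambda$, of duration at least $T$, that starts within $\varepsilon/2$ of $(X_t,x_t)$ and ends within $\varepsilon/2$ of $(X_{te^{T'}},x_{te^{T'}})$.

Otherwise take counterexamples $t_n\to\infty$ and $T_n\to T'$ along which both endpoints converge. Proposition 4.1 gives a coupled solution in $\Lambda$ on $[0,T']$ that joins their limits. This is a contradiction.

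Given $P,P'\in\Lambda$, choose large times $t$ and $t'\ge te^T$ at which the process is within $\varepsilon/2$ of $P$ and $P'$, respectively. Cut $[\log t,\log t']$ into intervals with lengths in $[T,2T]$, and apply the claim to each. This gives the required chain.

(b) Necessity follows from (a) and the compactness of $M$.

For sufficiency, let $\Lambda$ be ICT with projection $L$, and fix $P\in\Lambda$. For each $n$, join chains through a finite $1/n$-net of $\Lambda$. This gives a chain $\mathcal C_n$ of coupled solutions in $\Lambda$ with the following properties:

* it starts and ends within $1/n$ of $P$;
* its jumps are at most $2/n$, and its pieces have duration at least $1$;
* it passes within $2/n$ of every point of $\Lambda$.

Let $\lambda_n^*\ge2$ be a threshold beyond which Proposition 4.2 applies, with $\varepsilon=1/n$, to all pieces of $\mathcal C_n$.

Take $x$ constant on $[0,\lambda_1^*)$. Then realize the successive pieces of $\mathcal C_1$ by Proposition 4.2. Repeat $\mathcal C_1$ until time has passed $\lambda_2^*$. Then repeat $\mathcal C_2$ until time has passed $\lambda_3^*$, and so on, running every chain at least once. The resulting process satisfies (P1) by §2.2.

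Let $(z^j,\xi^j)$ be the $j$th piece used. Let $t_j$ be its starting time and $\varepsilon_j\to0$ its precision, and put $d_j=|X_{t_j}-z^j_0|$. The curve $s\mapsto X_{t_je^s}$ solves the same linear equation as $\tilde z$ in Proposition 4.2. Thus

$$|X_{t_je^s}-z^j_s|\le e^{-s}d_j+\varepsilon_j,\qquad d_{j+1}\le e^{-1}d_j+3\varepsilon_j.$$

Hence $d_j\to0$. This proves (P2), and shows that the limit set of $X_t$ is exactly $L$. □

Part (b) realizes ICT sets by approximate orbits. Attracting sets are realized by true orbits.

Call a nonempty compact set $\Lambda\subset G$ *attracting* if it has a neighborhood $U$ with the following property. For every $\delta>0$ there is $T>0$ such that every coupled solution that starts in $U$ and has duration at least $T$ ends within $\delta$ of $\Lambda$.

**Proposition 5.2.** *If $\Lambda$ is attracting, there is a nonempty open set of interior initial conditions of* (1) *for which $\operatorname{dist}((X_t,x_t),\Lambda)\to0$.*

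**Proof.** Fix $(z^*,\xi^*)\in\Lambda$. Define $y_\lambda\in\operatorname{int}M$ by

$$y_\lambda^k\ \propto\ (\xi^{*k}+1/\lambda)\exp\big(\lambda(Az^*)^k\big),$$

with normalization in each population. Since $\xi^*\in\mathrm{BR}(z^*)$, we have $y_\lambda\to\xi^*$ as $\lambda\to\infty$. Let $O_\lambda$ be the set of interior points $y$ with $|\log(y^k/y^k_\lambda)|<1/\lambda$ for all $k$.

Start an orbit in $O_\lambda$ at time $\lambda$, and put

$$Y_t=\frac1t\Big(\lambda z^*+\int_\lambda^tg(x_\tau)\,d\tau\Big),\qquad t\ge\lambda.$$

The pair $(Y_t,x_t)$ satisfies (2) with error $O(\log\lambda)$. By Proposition 2.1, its distance to $G$ tends to $0$ as $\lambda\to\infty$, uniformly in $t\ge\lambda$ and in the starting point.

Choose $\delta$ such that the closed $\delta$-neighborhood $V$ of $\Lambda$ lies in $U$, and let $T$ correspond to $\delta/2$. For large $\lambda$,

$$(Y_t,x_t)\in V\quad\Longrightarrow\quad(Y_{t'},x_{t'})\in V\ \text{ for all }t'\in[te^T,te^{2T}].$$

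Otherwise Proposition 4.1 would give a coupled solution of duration at least $T$ that starts in $V$ and ends at distance at least $\delta$ from $\Lambda$.

For large $\lambda$ the initial pair is in $V$, so the pair eventually stays in $V$. The difference between $Y_t$ and the time average of the orbit tends to $0$. Hence the joint limit set of the orbit and its average lies in $V$. It is invariant by Theorem 5.1(a), so it lies in $\Lambda$. □

We note some special cases.

(1) *Two-person games.* The projection of an invariant ICT set of the coupled dynamics is invariant and ICT under (BRD). With $g$ the identity, Theorem 5.1(a) therefore contains [12, Proposition 5.1].

(2) *Games with $N$ players.* The result of [12] does not extend to the marginal averages of general games with three or more players. Theorem 5.1 applies to all these games, with $X_t$ the average joint distribution of play.

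(3) *Attractors of* (BRD). Let $\mathcal A$ be a nonempty compact set that attracts a neighborhood of itself uniformly under (BRD). Then $G\cap(\mathcal A\times M)$ is attracting. Hence $\mathcal A$ attracts the time averages of an open set of replicator orbits.

## 6. Permanence.

In this section there is one population, $F(x)=Ax$, and $g$ is the identity.

The dynamics (RD) is *permanent* if there is $\kappa>0$ such that $\liminf_{t\to\infty}\min_kx^k_t\ge\kappa$ for every interior orbit. We call it *robustly permanent* if, for some $\eta,\kappa>0$, this bound holds whenever the payoffs $Ax_t$ are replaced by $Ax_t+\varepsilon_t$, with $\varepsilon_t$ measurable and $|\varepsilon_t|\le\eta$. In that case (RD) is permanent for all matrices near $A$.

### 6.1. A criterion.

The following argument adapts the fluid limit method of queueing theory; see Dai [7].

**Proposition 6.1.** *Let $\hat x$ be an interior Nash equilibrium. Suppose that every coupled solution on $[0,\infty)$ satisfies*

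$$\inf_{s\ge0}e^s|z_s-\hat x|=0. \tag{5}$$

*Then* (RD) *is robustly permanent. In particular, this is so if every solution of* (BRD) *satisfies* (5).

**Proof.** Let $E=\{v\in\mathbb R^K:\sum_kv^k=0\}$. The map $E\to\mathbb R^K/\mathbb R\mathbf 1$ induced by $A$ is bijective. Otherwise there would be a second interior equilibrium $x'$, and the constant coupled solution $(x',x')$ would violate (5).

Thus each interior $x$ determines a unique $v\in E$ with $\log x=Av$ modulo constants. In these coordinates the perturbed equation is

$$\dot v_t=x_t-\hat x+O(\eta).$$

We claim that there are $\eta,\rho_0,\Theta>0$ such that every perturbed solution starting with $|v|=\rho\ge\rho_0$ reaches $|v|\le\rho/2$ within time $\Theta\rho$.

Suppose not, and take counterexamples with $\eta_n\to0$, $\rho_n\to\infty$ and $\Theta_n\to\infty$. Choose $r>0$ such that $\hat x+v\in\Delta$ for all $v\in E$ with $|v|\le r$. Start the $n$th solution at time $\lambda_n=\rho_n/r$, and define

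$$Y^n_t=\frac1t\Big(\lambda_n\hat x+v^n_{\lambda_n}+\int_{\lambda_n}^tx^n_\tau\,d\tau\Big)\in\Delta.$$

Then $t(Y^n_t-\hat x)=v^n_t+O(\eta_nt)$. By Proposition 2.1, the pairs $(Y^n_t,x^n_t)$ approach $G$, uniformly in $t\ge\lambda_n$. Also, $x^n$ is an $O(\eta_n)$-orbit.

Proposition 4.1, applied to $z^n_s=Y^n_{\lambda_ne^s}$, gives a coupled solution on $[0,\infty)$. Since $|v^n|>\rho_n/2$ during a time $\Theta_n\rho_n$, this solution satisfies $e^s|z_s-\hat x|\ge r/2$ for all $s$. This contradicts (5) and proves the claim.

By the claim, every solution enters the ball $|v|\le\rho_0$, and each later excursion from it lasts at most $\Theta\rho_0$. Since $\dot v$ is bounded, all solutions eventually remain in one bounded set of $E$. This set corresponds to a relatively compact subset of $\operatorname{int}\Delta$. □

The rate in (5) cannot be replaced by mere convergence. In the standard zero-sum rock–paper–scissors game, (BRD) converges to $\hat x$ at rate $e^{-s}$, while (RD) is not permanent.

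### 6.2. A game with four strategies.

Let

$$A=\begin{pmatrix}0&6&-4&-2\\-3&0&5&-2\\-1&3&0&1\\3&1&-1&0\end{pmatrix},\qquad \hat x=\tfrac1{91}(25,34,31,1). \tag{6}$$

All strategies earn $78/91$ against $\hat x$. The upper left $3\times3$ block is the example of Zeeman [17] of an interior attractor that is not evolutionarily stable.

**Proposition 6.2.** *For the game* (6), *there is $s_0$ such that every coupled solution starting at time $0$ satisfies $z_s=\hat x$ for all $s\ge s_0$.*

**Proof.** We use a standard fact on Morse decompositions (Conley [6, Chapter II]). Suppose that a flow on a compact metric space has finitely many rest points, listed in some order, and that every other orbit runs from one of them to a later one. Then no chain leads from a rest point to an earlier one, and every ICT set is a single rest point. Recall also that the $\alpha$- and $\omega$-limit sets of an orbit in a compact space are ICT.

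*Step 1: the edges.* Let $e^k$ denote the vertices, and put

$$p=\tfrac15(4,0,1,0),\qquad q=\tfrac18(0,5,3,0),\qquad c=\tfrac13(1,1,1,0).$$

These seven points are rest points. We list them in the order

$$e^2,\quad p,\quad e^1,\quad e^4,\quad e^3,\quad q,\quad c. \tag{7}$$

None is a Nash equilibrium: they are invaded, respectively, by strategies $1,4,4,3,2,1,4$.

The nonconstant orbits on the edges are

$$e^2\to e^1,\quad p\to e^1,\quad p\to e^3,\quad e^1\to e^4,\quad e^2\to e^4,\quad e^4\to e^3,\quad e^2\to q,\quad e^3\to q.$$

All respect (7). Hence any limit set contained in the union of the edges is a single rest point.

*Step 2: the open triangular faces.* If an orbit in an open face converges forward to a rest point, no strategy of that face earns more than the mean payoff at that point. If it converges backward, no strategy of the face earns less.

Three of the faces contain a strictly dominated strategy. In such a face, the dominated strategy vanishes forward and the dominating one vanishes backward. Step 1 and the two payoff conditions then give the following table.

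| Face | Domination | Possible backward limits | Forward limit |
|---|---|---|---|
| $\{1,2,4\}$ | $4$ dominates $2$ | $e^2,\ e^1$ | $e^4$ |
| $\{1,3,4\}$ | $4$ dominates $1$ | $p,\ e^1$ | $e^3$ |
| $\{2,3,4\}$ | $3$ dominates $4$ | $e^2,\ e^4$ | $q$ |

On the open face $\{1,2,3\}$, write the frequencies as $u_1,u_2,u_3$. Put

$$\ell=28u_3-7u_1-12u_2,\qquad R=u_1^{7/9}u_2^{12/9}u_3^{-28/9},\qquad W=\ell R.$$

Direct differentiation gives

$$\dot W=\tfrac{56}{9}\,R\,(u_1+3u_2-4u_3)^2.$$

On the line $u_1+3u_2-4u_3=0$, the derivative of this linear form is $3u_2(u_3-u_1)$, which vanishes only at $c$. Thus $W$ is strictly increasing along every orbit of the open face other than $c$.

A limit set of such an orbit can therefore meet the open face only at $c$. Being connected, it is either $\{c\}$ or a subset of the edges, and so it is a single rest point. The payoff conditions restrict the forward limit to $e^1,p,c$ and the backward limit to $e^2,q,c$.

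If the backward limit is $e^2$, the order (7) is respected. Suppose that it is $q$ or $c$. Since $\ell(q)=\ell(c)=3$, the orbit meets $\{W>0\}$. For $w>0$, the set $\{W\ge w\}$ is compact in the open face, because $\ell>0$ forces $u_3>1/5$. Hence the forward limit is $c$. By strict monotonicity of $W$, the backward limit is then $q$.

Consequently, (7) lists all boundary rest points, and every other boundary orbit runs forward in this list. Moreover, $\hat x$ is the only point of $\Delta$ at which all four strategies tie. Otherwise a line of such points would meet the boundary in a Nash equilibrium.

*Step 3: coupled solutions.* Consider a time interval on which $z_s\ne\hat x$, so that $\mathrm{BR}(z_s)$ is a proper face.

By Step 2 and Poincaré recurrence, every invariant probability on that face is carried by rest points. Distinct rest points belong to distinct classes. So (C3) gives, for almost every $s$,

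$$\dot z_s=m_s-z_s,$$

where $m_s$ is a point of (7) in the class of $\xi_s$.

Near any time $s$, condition (C2) applies with $Q=\mathrm{BR}(z_s)$. The position of $m_s$ in (7) is therefore locally nondecreasing on a set of full measure, and hence nondecreasing on that set. The interval splits into at most seven pieces, on each of which $m_s$ equals a constant $m$ almost everywhere.

On such a piece, $m\in\mathrm{BR}(z_s)$ and $z_s-m$ decays like $e^{-s}$. But $m\notin\mathrm{BR}(z)$ for $z$ near $m$, since $m$ is not a Nash equilibrium. The lengths of the pieces are thus uniformly bounded, and every coupled solution reaches $\hat x$ within a fixed time $s_0$.

Finally, a coupled solution cannot leave $\hat x$. On the first piece after leaving, we would have $z_s=\hat x+\theta(m-\hat x)$ with $0<\theta<1$. Then $m\in\mathrm{BR}(z_s)=\mathrm{BR}(m)$, which is impossible. □

By Proposition 6.1, the game (6) is robustly permanent. Given Steps 1 and 2, its permanence could also be derived from the Morse decomposition criteria of Schreiber [14] and Garay and Hofbauer [8].

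### 6.3. The conjecture.

**Theorem 6.3.** *For every $n\ge4$, there is a nonempty open set of $n\times n$ matrices for which* (RD) *is permanent and* (BRD) *has a nonconstant periodic orbit. For these matrices, the global attractor of* (BRD) *is not a single point.*

*For $n=4$, the open set can be chosen so that this periodic orbit, which is ICT under* (BRD), *is not the projection of an ICT set of the coupled dynamics.*

**Proof.** *Step 1: a polygon for* (6). Start with the vector of cumulative payoffs $(0,0,0,-3)$, taken modulo constants, and accumulate play as follows.

| Play added | Payoffs added | Resulting payoffs, modulo constants |
|---|---|---|
| $e^1$ | $(0,-3,-1,3)$ | $(0,-3,-1,0)$ |
| $e^4$ | $(-2,-2,1,0)$ | $(-2,-5,0,0)$ |
| $e^3$ | $(-4,5,0,-1)$ | $(-6,0,0,-1)$ |
| $16q$ | $(36,30,30,4)$ | $(0,0,0,-27)$ |

Throughout each phase, the strategies played have maximal cumulative payoff. The total play is $Y=(1,10,7,1)$, and $A(Y/8)=(0,0,0,-3)$ modulo constants.

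Starting from $Y/8$, the four phases therefore define a polygonal path $S$ to $9Y/8$ whose direction is always a best reply to its position. Parametrize it by $t=\sum_kS^k$. Then $z_s=e^{-s}S_{e^s}$ solves (BRD) and closes up after time $\log9$. This periodic orbit is nonconstant, and it avoids $\hat x$ because the four strategies never tie.

*Step 2: perturbation.* For a nearby matrix, replace $q$ by the nearby mixture of strategies $2$ and $3$ against which these two strategies tie. End the four phases when strategies $4,3,2,1$, respectively, reach the maximum.

Each such strategy reaches the maximum transversally. Each strategy that leaves the maximum does so at a nonzero rate, and the remaining ones stay strictly below it. So the four phases persist.

They lead from $(0,0,0,-3)$ to $(0,0,0,-3\gamma)$, with $\gamma$ near $9$ and total play $Y'$ near $Y$. The path starting from $Y'/(\gamma-1)$ gives a nearby periodic orbit. Together with robust permanence, this proves the first assertion for $n=4$.

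*Step 3: exclusion of the polygon.* Let $s_0$ be as in Proposition 6.2, and fix $\delta>0$. We claim that, for all matrices close enough to $A$, every coupled solution on $[0,s_0]$ ends with $|z_{s_0}-\hat x|\le\delta$.

Otherwise take counterexamples for matrices $A_j\to A$. Apply Proposition 4.2 to the $j$th counterexample, with precision $1/j$ and $\lambda\ge j$. The flows of $A_j$ converge to that of $A$ uniformly on bounded time intervals, and every limit of points of their best-reply graphs lies in $G$. The resulting processes thus satisfy the hypotheses of Proposition 4.1 for $A$. Their limit contradicts Proposition 6.2.

Every point of an ICT set is a limit of endpoints of coupled solutions of duration at least $s_0$. Hence all ICT sets project into the closed $\delta$-ball around $\hat x$. For small $\delta$ and matrices close to $A$, this ball misses the polygon.

*Step 4: more strategies.* For $n>4$, add the strategies $H=\{5,\dots,n\}$. For $k\le4$ and distinct $j,j'\in H$, set

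$$A_{kj}=0,\qquad A_{jk}=7,\qquad A_{jj}=-1,\qquad A_{jj'}=0.$$

We first check robust permanence. Let $\theta=\sum_{j\in H}x^j$ and $y=(x^1,\dots,x^4)/(1-\theta)$. Under payoff perturbations of size at most $\eta$ in each coordinate, and since $|yAy|\le6$,

$$1-2\theta-2\eta\ \le\ \frac d{dt}\log\frac\theta{1-\theta}\ \le\ 13(1-\theta)-\frac\theta{|H|}+2\eta.$$

For small $\eta$, the share $\theta$ eventually stays in an interval $[\kappa,1-\kappa]$, with $\kappa>0$ independent of $\eta$ and of the orbit.

After the time change $d\tau=(1-\theta)\,dt$, the vector $y$ follows the replicator dynamics of (6), with perturbations of size at most $\eta/\kappa$. For small $\eta$, its coordinates are thus eventually bounded below by a fixed positive constant. For $j\in H$,

$$\frac d{dt}\log\frac{x^j}\theta\ \ge\ \frac\theta{|H|}-x^j-2\eta.$$

For small $\eta$, the right side is bounded below by a positive constant whenever $x^j/\theta\le1/(2|H|)$. The enlarged game is therefore robustly permanent.

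It remains to extend the polygon. Replace each direction $m\in\{e^1,e^4,e^3,q\}$ by

$$m+(7-mAm)\sum_{j\in H}e^j.$$

Against this vector, the strategies in $H$ tie with those in the support of $m$, and the payoffs of the first four strategies are unchanged.

The vector is positive on $\operatorname{supp}m\cup H$. Up to a scalar, it is the only vector with support in this set that satisfies these tie equations. The equations have full rank, so the vector persists under perturbation.

Start with all strategies except $4$ tied at the maximum and strategy $4$ behind by $3$. Steps 1 and 2 then apply, with the strategies in $H$ tied at the maximum throughout. They give a nonconstant periodic orbit for all nearby $n\times n$ matrices. □

## 7. Comments.

The polygon of Theorem 6.3 shows what the coupling adds. At one corner, strategies $1,2,3$ tie and the direction of play changes from $q$ to $e^1$. This is allowed by (BRD), since $e^1$ is a strict equilibrium of the game restricted to these strategies. The replicator flow on that face leads instead from $q$ to $c$, and no chain leads from $q$ to $e^1$. The time average therefore cannot take this corner.

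Three levels of description can now be compared.

(I) Property (P2) alone gives the conclusion of [12]: limit sets of time averages are ICT under (BRD).

(II) Properties (P1) and (P2) give the coupled dynamics. By Theorem 5.1(b), no further restriction on the limit sets of time averages follows from these two properties.

(III) Exact replicator orbits satisfy the restrictions in (II), and they approach every attracting set of the coupled dynamics. We do not claim that every ICT set of the coupled dynamics is realized by an exact orbit.

Theorem 6.3 refutes the generic equivalence conjectured in [12] by disproving the implication from permanence to a trivial global attractor. Proposition 6.1 proves the reverse implication under the rate condition (5). We leave open whether that condition can be dropped for generic matrices.
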